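# Steering Times of Linear Positive Systems: Towers of Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of steps needed to steer a discrete-time linear positive system with rational data from the origin exactly to a given state, using nonnegative inputs. This number has no elementary bound in the length of the data. That is so even for one input, a strictly positive system matrix, and a target in the interior of the controllable subset. If the polar angles of all eigenvalues are rational multiples of $\pi$, we show that the worst case is a tower of exponentials whose height is linear in the dimension. For this class, controllability of a polytope is therefore decidable without any polyhedrality assumption. Without the condition on the angles, the single-input problem is at least as hard as the Positivity Problem for linear recurrences.

*Keywords:* Linear positive systems, Controllability, Steering time, Cones, Lower bounds

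## 1. Introduction

This paper asks how long it can take to bring a linear positive system from rest to a prescribed state. We construct systems for which it takes a tower of exponentials, and we prove an upper bound of the same form under a spectral condition.

The question comes from the formulation of controllability by Zeinaly, van Schuppen and De Schutter [1], in which only a given target set has to be reached. They characterize the irreducible single-input systems of full rank whose controllable subsets are polyhedral, building on [2, 3]. They then test a target by linear programming, assuming polyhedrality and a known bound on the vertex number. To use their finite-time test on other systems, one needs a horizon within which every reachable target of a given length is reached.

It has long been known that $n$ steps need not suffice in dimension $n$ [4], although they do suffice when one input reaches the whole orthant [5]. The closest work on individual targets that we know of is by Fijalkow, Ouaknine, Pouly, Sousa-Pinto and Worrell [6]. They decide reachability when the system is stable, a power of its matrix has real spectrum, and the inputs range over a bounded polytope with the origin in its relative interior. The last condition excludes nonnegative inputs. They also prove hardness for the Positivity Problem, using a nonzero initial state and an input polytope of growing dimension. For nonnegative inputs and a system at rest, we know of no earlier lower bound on the horizon beyond a single exponential.

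Our results, all for rational data and exact steering, are as follows.

- Theorem 1 gives single-input positive systems of dimension $10N+19$ with an interior target whose steering time exceeds a tower of height $N$.
- Theorem 2 bounds every finite steering time by a tower of height $2n+O(1)$ over the length of the data, provided the eigenvalues have rational polar angles. If the matrix is also diagonalizable, one exponential suffices.
- Theorem 3 shows that linear height is attained under the same angle condition, by single-input positive systems whose eigenvalues are at most double.
- Theorem 4 shows that a computable horizon for arbitrary angles would decide the Positivity Problem.

Section 2 states the problem and Section 3 fixes notation. Section 4 contains the bounds, and Section 5 applies them to testing controllability. Three technical lemmas are proved in Appendix A.

## 2. Problem Formulation

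### 2.1. Classical view

Consider the system
$$x(t+1)=Ax(t)+Bu(t),\qquad x(0)=0,\qquad u(t)\ge 0,$$
with $x(t)\in\mathbb R^n$. We write $b$ for $B$ when there is one input. As in [1], put
$$\mathrm{conmat}_k(A,B)=[B\ \ AB\ \cdots\ A^{k-1}B],\qquad \mathrm{Conset}_k(A,B)=\mathrm{cone}\big(\mathrm{conmat}_k(A,B)\big).$$
The union of these cones is $\mathrm{Conset}_{\rm f}(A,B)$, and its closure is $\mathrm{Conset}_\infty(A,B)$.

**Definition 1.** The *steering time* $k_{\rm st}(A,B,p)$ is the least $k\ge1$ with $p\in\mathrm{Conset}_k(A,B)$. It is infinite if there is no such $k$.

With unconstrained inputs, every reachable state is reached in $n$ steps. With nonnegative inputs, the size of the data matters.

**Example 1.** For an integer $H\ge2$, let
$$A=\begin{bmatrix}H&1\\1&H\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix},\qquad p=\begin{bmatrix}3\\1\end{bmatrix}.$$
The ratio $(x_1-x_2)/(x_1+x_2)$ equals $1/2$ at $p$. At $A^kb$ it equals $\big(\frac{H-1}{H+1}\big)^k\ge1-\frac{2k}{H+1}$. Hence $H/4<k_{\rm st}<\infty$, which is exponential in the number of digits of $H$.

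### 2.2. The approach of this paper

Let $L$ be the total bit length of a rational triple $(A,B,p)$. We ask how large a finite steering time can be in terms of $n$ and $L$. The lower bounds are proved for the following subclass of the systems treated in [1].

**Definition 2.** A rational pair $(A,b)$ is *regular* if $A$ has strictly positive entries, all its row and column sums are equal, $b\ge0$, and $\mathrm{conmat}_n(A,b)$ has rank $n$.

Scaling $A$ does not change the controllable subsets, so the matrix of a regular pair may be taken doubly stochastic.

**Definition 3.** A matrix has *rational polar angles* if $\lambda/|\lambda|$ is a root of unity for each of its nonzero eigenvalues $\lambda$.

## 3. Concepts of Linear Positive Systems

### 3.1. Notation

We write $\mathbb R_+=[0,\infty)$, $\mathbf 1$ for the vector of ones, $e_i$ for the unit vectors, and $\|\cdot\|$ for the Euclidean norm. For a polynomial or power series $f$, the sum of the moduli of its coefficients is $\|f\|_1$, and $f\ge0$ means that all coefficients are nonnegative. Towers are defined by
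$$\exp_0(x)=x,\quad \exp_{j+1}(x)=2^{\exp_j(x)},\qquad H{\uparrow\uparrow}0=1,\quad H{\uparrow\uparrow}(j+1)=H^{H\uparrow\uparrow j}.$$
A bound is *elementary* if it is at most $\exp_j(L)$ for some fixed $j$.

### 3.2. Inputs as Polynomials

We have $p\in\mathrm{Conset}_k(A,b)$ if and only if $p=u(A)b$ for a polynomial $u\ge0$ of degree less than $k$. The next proposition lets us prescribe the non-dominant spectrum. It uses the familiar device of adding a large matrix of rank one, which also underlies the reductions for Markov chains in [7].

**Proposition 1.** *Let $\chi\in\mathbb Q[x]$ be monic of degree $n-1\ge1$. Let $[u]\in\mathbb R^{n-1}$ be the coefficient vector of the remainder of $u$ modulo $\chi$, and let $C$ be the companion matrix with $C[u]=[xu]$. Put*
$$E=\begin{bmatrix}I\\-\mathbf 1^{\rm T}\end{bmatrix},\qquad E'=[I\ \ 0]\Big(I-\tfrac1n\mathbf 1\mathbf 1^{\rm T}\Big),\qquad \rho=n\lceil3\|\chi\|_1\rceil,$$
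$$A=\tfrac\rho n\mathbf 1\mathbf 1^{\rm T}+ECE',\qquad b=\mathbf 1+Ee_1 .$$
*Then $(A,b)$ is regular, $A$ has characteristic polynomial $(x-\rho)\chi(x)$, and $\rho^{-k}A^kb\to\mathbf 1$. For every polynomial $u$,*
$$u(A)b=u(\rho)\mathbf 1+E[u],\tag{1}$$
*and this vector determines both $u(\rho)$ and $[u]$.*

*Proof.* We have $E'E=I$, $E'\mathbf 1=0$ and $\mathbf 1^{\rm T}E=0$. Thus $A\mathbf 1=\rho\mathbf 1$, $\mathbf 1^{\rm T}A=\rho\mathbf 1^{\rm T}$ and $AE=EC$. Since $[\mathbf 1\ \ E]$ is invertible, this gives the characteristic polynomial and the assertions about (1).

The entries of $ECE'$ have modulus at most $2\|\chi\|_1$, so $A$ is strictly positive. The roots of $\chi$ have modulus at most $\|\chi\|_1<\rho$, which gives the limit. Finally, $u(A)b=0$ forces $(x-\rho)\chi$ to divide $u$, which is the rank condition. ∎

## 4. Characterization of the Steering Time

### 4.1. Slow Targets in the Interior

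We first show that the linear functionals that could separate a target from the controllable subset can be prescribed, up to a bounded error.

**Proposition 2.** *Let $\sum_{k\ge0}\sigma(k)t^k=Q(t)/\Psi(t)$, where $Q,\Psi\in\mathbb Z[t]$, $Q\ne0$, $\Psi(0)=1$ and $\deg\Psi\ge1$. Let $r\ge1$. In time polynomial in $r$ and the length of $Q$ and $\Psi$, one can construct a regular pair $(A,b)$ of dimension*
$$n=2\deg\Psi+\deg Q+r+1$$
*and a rational target $p\in\mathrm{Conset}_\infty(A,b)$ with the following property.*

*There is a real sequence $\tilde\sigma$, with $\tilde\sigma(k)=0$ for $k<0$ and $|\tilde\sigma(k)-\sigma(k)|\le\frac12$ for $k\ge0$, such that the sequences*
$$s_\theta(k)=\sum_{i=0}^{r-1}\theta_i\,\tilde\sigma(k-i),\qquad\theta\in\mathbb R^r_+,$$
*satisfy:*

*(a) If $s_\theta$ takes a negative value for every $\theta\ne0$, then $p$ is in the interior of $\mathrm{Conset}_{\rm f}(A,b)$.*

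*(b) If, for some $\theta$, $s_\theta(k)>0$ for $0\le k<T$, then $k_{\rm st}(A,b,p)>T$.*

*Proof.* Put $a=\deg Q$ and $D=2\deg\Psi+r$, so that $n-1=D+a$. Divide with remainder:
$$t^DQ=\Psi^2J+P_1,\qquad \deg P_1<2\deg\Psi .$$
Let $1/\epsilon=\lceil4(\|\Psi J\|_1+\|QJ\|_1)\rceil$, and define
$$P=\Psi+\epsilon P_1,\qquad \Theta=P-\epsilon t^DQ=\Psi\,(1-\epsilon\Psi J).$$
Then $\deg\Theta=n-1$ and $\Theta(0)\neq0$. Let $\tilde\sigma(k)$ be the Taylor coefficients of $Q/\Theta$. They have the required accuracy, because
$$\Big\|\frac Q\Theta-\frac Q\Psi\Big\|_1=\Big\|\frac{\epsilon QJ}{1-\epsilon\Psi J}\Big\|_1\le\frac{1/4}{1-1/4}<\frac12 .$$
Apply Proposition 1 to $\chi(x)=x^{n-1}\Theta(1/x)/\Theta(0)$, and set
$$S=\{0,\dots,n-2\}\setminus\{a,\dots,a+r-1\},\qquad u^0=\sum_{k\in S}x^k,\qquad p=u^0(A)b+\mathbf 1.$$
Since $\rho^{-k}A^kb\to\mathbf 1$, the target is in $\mathrm{Conset}_\infty(A,b)$.

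A sequence $z$ obeys the recurrence with characteristic polynomial $\chi$ exactly when $\Theta(t)\sum z(k)t^k$ is a polynomial of degree less than $n-1$. With $\theta(t)=\sum\theta_it^i$, this holds for the sequence $z_\theta$ defined by
$$\sum_kz_\theta(k)t^k=\frac{t^a\theta(t)P(t)}{\Theta(t)}=t^a\theta(t)+\epsilon\,t^{n-1}\sum_ks_\theta(k)t^k.\tag{2}$$
A solution of the recurrence is determined by its first $n-1$ terms. Hence every nonnegative solution that vanishes on $S$ equals $z_\theta$ for some $\theta\in\mathbb R_+^r$.

(a) Suppose $p$ is not interior. Then some $y\ne0$ satisfies $y^{\rm T}p\le0$ and $z(k):=y^{\rm T}A^kb\ge0$ for all $k$. Passing to the limit gives $y^{\rm T}\mathbf 1\ge0$. By the definition of $p$, it follows that $y^{\rm T}\mathbf 1=0$ and that $z$ vanishes on $S$.

By (1), $z(k)=y^{\rm T}E[x^k]$ obeys the recurrence, so $z=z_\theta$. The rank condition gives $\theta\ne0$. By (2), $s_\theta$ is nonnegative, contrary to the assumption.

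(b) Suppose $u(A)b=p$ with $u=\sum u_kx^k\ge0$ and $\deg u<T$. By (1), $u\equiv u^0\pmod\chi$, so
$$\sum_ku_kz_\theta(k)=\sum_{k\in S}z_\theta(k)=0 .$$
By (2), all terms on the left are nonnegative, and $z_\theta(k)>0$ for $n-1\le k<T$. Hence $\deg u<n-1$, and so $u=u^0$. This contradicts $u^0(A)b\ne p$. ∎

**Theorem 1.** *For all integers $N\ge1$ and $H\ge2$, there are a regular pair $(A,b)$ of dimension $10N+19$ and a rational target $p$ in the interior of $\mathrm{Conset}_{\rm f}(A,b)$ such that $L=O(N^2\log(NH))$ and*
$$k_{\rm st}(A,b,p)>H{\uparrow\uparrow}N .$$
*In particular, finite steering times have no elementary bound.*

*Proof.* Put $m=N+2$ and $r=N+1$. For $l\ge0$, define
$$\sigma(ml)=2+(2H)^l,\qquad\sigma(ml+1)=2-l,\qquad\sigma(ml+i)=2\quad(2\le i<m).$$
The generating function is $Q/\Psi$, where
$$\Psi=(1-t^m)^2(1-2Ht^m),\qquad Q=\frac{2\Psi}{1-t}+(1-t^m)^2-t^{m+1}(1-2Ht^m).$$
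Since $\deg Q=3m-1$, Proposition 2 gives dimension $9m+r=10N+19$.

With $\theta_{-1}=\theta_{N+1}=0$, we have for $0\le i\le N+1$
$$s_\theta(ml+i)=\theta_i(2H)^l-\theta_{i-1}\,l+\omega_{i,l},\qquad\tfrac32\theta_0\le\omega_{i,l}\le\tfrac52\sum_j\theta_j.\tag{3}$$
If $\theta\ne0$, let $j$ be the largest index with $\theta_j>0$. For $i=j+1$, expression (3) tends to $-\infty$ with $l$. Thus $p$ is interior, by Proposition 2(a).

Now put $T_i=H{\uparrow\uparrow}i$ and $\theta_i=1/T_i$ for $0\le i\le N$. Then $\omega_{i,l}\ge\frac32$, and (3) is positive in each of the following cases:

- $i=0$.
- $i\ge1$ and $l\le T_{i-1}$, because then $\theta_{i-1}l\le1$.
- $1\le i\le N$ and $l>T_{i-1}$, because then $\theta_i(2H)^l\ge2^l>\theta_{i-1}l$.

So $s_\theta(k)>0$ for $0\le k<T_N$, and Proposition 2(b) gives the lower bound.

It remains to estimate $L$. The divisor $\Psi^2$ has degree 6 as a polynomial in $t^m$, and $\deg(t^DQ)<10m$. The division therefore takes at most four steps in each residue class of exponents modulo $m$. It follows that the coefficients of $\chi$ have numerators and a common denominator bounded by $(NH)^{O(1)}$. So each entry of $A$ has $O(\log(NH))$ bits, and by (1) each entry of $p$ has $O(N\log(NH))$ bits. ∎

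**Remark 1.** The chain $T_i=H^{T_{i-1}}$ is an exponential analogue of Khachiyan's repeated squaring in semidefinite programming; see [8]. There the chain is written into the constraints. Here it is produced by one nonnegative input of a time-invariant system.

### 4.2. Special Case: Rational Polar Angles

For rational polar angles there is an upper bound of the same form. Its proof finds a long gap among the times at which the input acts, and then moves the times beyond the gap to bounded positions. The chain of subspaces used for this is in the spirit of facial reduction [9].

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $A,B,p$ be rational, with entries of any sign, and let $A$ have rational polar angles. If $p\in\mathrm{Conset}_{\rm f}(A,B)$, then*
$$k_{\rm st}(A,B,p)\le\exp_{2n+1}(L^c).$$
*If $A$ is also diagonalizable over $\mathbb C$, then $k_{\rm st}(A,B,p)\le2^{L^c}$.*

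*Proof.* *Step 1: expansions.* For an eigenvalue $\lambda\ne0$, the root of unity $\lambda/\bar\lambda$ has degree at most $n^2$, hence order at most $2n^4$. So some $q\le(4n^4)^n$ makes $\lambda^q$ positive for all such $\lambda$.

Let $b$ be a column of $B$. For $k\ge n$, the vector $A^kb$ is a sum of terms $k^d\lambda^kc_{\lambda,d}$. Grouping them by $(|\lambda|,d)$ gives
$$A^kb=\sum_{l=1}^{\nu}\phi_l(k)\,w_l,\qquad\nu\le n.\tag{4}$$
Here the $\phi_l$ are distinct functions $k^d|\lambda|^k$, listed in decreasing order of growth. The vectors $w_l$ are real and depend only on $b$ and on $k$ modulo $q$. If $A$ is diagonalizable, only $d=0$ occurs.

The eigenvalues and their moduli generate a number field of degree at most $2^nn!$. They have height $L^{O(1)}$, in the sense of Appendix A. The $c_{\lambda,d}$ solve a nonsingular confluent Vandermonde system of order at most $n$. By Cramer's rule, there is thus a $\Gamma_0=2^{L^{O(1)}}$ such that, for every $T\ge1$, the entries of $p$, of all $w_l$, and of all $A^kb$ with $k<T$ have height at most $\Gamma_0T$. Let $\delta(T)$ be the number given by Lemma 1 for this height. Then $\log(1/\delta(T))\le2^{L^{O(1)}}T$.

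A ratio of two nonzero moduli of eigenvalues has degree $n^{O(1)}$ and height $L^{O(1)}$. By Liouville's inequality, there is a $\gamma\ge2^{-L^{O(1)}}$ such that distinct moduli differ by a factor of at least $e^\gamma$. For $l'>l$, the quotient $\phi_{l'}(k)/\phi_l(k)$ is therefore at most $k^ne^{-\gamma k}$ if the moduli differ. It is at most $1/k$ if they agree.

Put $\Phi(T)=2^{\Gamma T}$, or $\Phi(T)=\Gamma T$ if $A$ is diagonalizable. For a sufficiently large integer $\Gamma=2^{L^{O(1)}}$, these estimates give $\Phi(T)\ge2\max(n,q,T)$ and
$$\Big\|\sum_{l'>l}\phi_{l'}(k)w_{l'}\Big\|\le\delta(T)\,\phi_l(k)\qquad\text{for all }l,\ T\ge1,\ k\ge\Phi(T)/2.\tag{5}$$

*Step 2: a gap.* By Carathéodory's theorem, $p$ is a positive combination of at most $n$ vectors $a_i=A^{k_i}b_i$, where the $b_i$ are columns of $B$. With $a_0=-p$, this reads
$$\sum_iu_ia_i=0,\qquad\text{all }u_i>0.\tag{6}$$
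Write $\Phi^j$ for the $j$-th iterate of $\Phi$. One of the $n+1$ intervals $[\Phi^j(1),\Phi^{j+1}(1))$, $0\le j\le n$, contains no $k_i$. Denote it by $[T,\Phi(T))$, so that $T\le\Phi^n(1)$.

Call $i$ *far* if $i\ne0$ and $k_i\ge\Phi(T)$, and *near* otherwise. To a near index attach the one-element list $(a_i)$. To a far index attach the list $(w_1,\dots,w_\nu)$ from the expansion (4) of $a_i$. Let $V$ be the span of all listed vectors.

*Step 3: a chain of subspaces.* We construct subspaces $0=W_0\subsetneq W_1\subsetneq\dots\subsetneq W_{s^*}=V$, each spanned by listed vectors. Necessarily $s^*\le n$.

Suppose $W_s\ne V$. If the list of $i$ lies in $W_s$, then $a_i\in W_s$. For every other $i$, and there is at least one, let $f_i$ be the first vector of its list outside $W_s$. By (5), $a_i$ is congruent modulo $W_s$ to a positive multiple of a vector within $\delta(T)$ of $f_i$.

By (6), some convex combination of the $f_i$ is then within $\delta(T)$ of $W_s$. By Lemma 1(a), some convex combination lies in $W_s$. Let $F_s$ consist of the $f_i$ that have positive weight in it. Then
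$$W_{s+1}:=W_s+\mathrm{span}\,F_s=W_s+\mathrm{cone}\,F_s.\tag{7}$$

*Step 4: descending the chain.* For $0\le j\le s^*$, we find a finite set $G_j\subset V$ with
$$\mathrm{cone}\,G_j+W_{s^*-j}=V,$$
in which every element is either $-p$ or a column of $A^kB$ with $k<\Phi^j(T)$.

Take $G_0=\emptyset$. Given $G_j$ with $j<s^*$, put $s=s^*-j-1$ and $T'=\Phi^j(T)$. By (7),
$$\mathrm{cone}(G_j\cup F_s)+W_s=V.$$
The vectors $f_i\in F_s$ with $i$ near already have the required form. For $i$ far, choose $k\equiv k_i\pmod q$ with $\Phi(T')/2\le k<\Phi(T')$. By (4) and (5), $A^kb_i$ lies in $V$, and modulo $W_s$ it is a positive multiple of a vector of $V$ within $\delta(T')$ of $f_i$. By Lemma 1(b), replacing each such $f_i$ by $A^kb_i$ preserves the last displayed equality. This gives $G_{j+1}$.

At the end, $\mathrm{cone}\,G_{s^*}=V$, which contains $p$. Moving the multiple of $-p$ to the other side shows that $k_{\rm st}\le\Phi^{2n}(1)$. In the diagonalizable case this equals $\Gamma^{2n}$. In general, $2\Gamma\,\Phi(T)\le2^{2\Gamma T}$, so $\Phi^{2n}(1)\le\exp_{2n}(2\Gamma)$. ∎

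The perturbation in Proposition 2 gives no control over polar angles. A second construction is therefore needed to show that Theorem 2 has the right order of height.

**Theorem 3.** *For all integers $N\ge1$ and $H\ge2$, there are a regular pair $(A,b)$ of dimension $O(N)$ and a rational target $p$, with $L=O(N^2\log(NH))$, such that:*

*(a) $A$ has rational polar angles, and every eigenvalue has algebraic multiplicity at most two.*

*(b) $H{\uparrow\uparrow}N<k_{\rm st}(A,b,p)<\infty$.*

The polynomial $\chi$ will have three factors. The first confines the odd part of the input polynomial to low degrees. The second turns that part into a list of parameters $h_0,\dots,h_{N+2}$. The third forces each triple $(h_i,h_{i+1},h_{i+2})$ to be a vector of moments of a nonnegative sequence. Jensen's inequality then produces the tower.

*Proof.* *Step 1: the system.* Let $\beta=4H$. Let $d$ be the least integer with $d\ge N+5$ and $d\equiv3\pmod5$. Let $m$ be the least power of 5 with $m\ge38d$, and put $g=50m$. Define
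$$\mathbf a(l)=(2^l,\ l2^l,\ \beta^l),\qquad\psi(x)=(x^m-2)^2(x^m-\beta).$$
For $v=\sum v_kx^k$ and $0\le c<m$, let
$$\mu_c(v)=\sum_lv_{c+lm}\,\mathbf a(l).$$
Writing $v=\sum_cx^cV_c(x^m)$, we have $\mu_c(v)=(V_c(2),2V_c'(2),V_c(\beta))$. Hence
$$\psi\mid v\iff\mu_c(v)=0\text{ for all }c.\tag{8}$$

Put $\Delta=8(\beta^2-4)^2$. For $\alpha,j\in\{0,1,2\}$, let $\xi_{\alpha j}$ be the coefficient of $Y^j$ in $\Xi_\alpha$, where
$$\Xi_0=\Delta-8(Y-4)^2,\qquad\Xi_1=(\beta^2-4)(Y-4)(\beta^2-Y),\qquad\Xi_2=8(Y-4)^2 .$$
These nine integers are nonzero, and
$$\sum_j\xi_{\alpha j}\,\mathbf a(2j)=\big(\Xi_\alpha(4),\ 8\Xi_\alpha'(4),\ \Xi_\alpha(\beta^2)\big)=\Delta\,e_{\alpha+1}.\tag{9}$$
Let $\Pi=\prod|\xi_{\alpha j}|$ and $\Lambda=\beta^6\Pi(\Pi+1)$. Put $\Lambda_{\alpha j}=\Lambda/\xi_{\alpha j}$ and $n_{\alpha j}=d-\alpha+jm$, and define
$$R(z)=\prod_{\alpha,j}\big(z^{2n_{\alpha j}}+\Lambda_{\alpha j}z^{n_{\alpha j}}+\Lambda_{\alpha j}^2\big).$$

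We need three facts about the roots $\zeta$ of $R$.

- *They are simple.* Each factor has simple roots, of modulus $|\Lambda_{\alpha j}|^{1/n_{\alpha j}}$. A prime divisor of $\Pi+1$ divides all $\Lambda_{\alpha j}$ to the same positive power, and the $n_{\alpha j}$ are distinct. So these moduli are distinct.
- *They satisfy $|\zeta|^m>\beta^2$.* Indeed, $|\Lambda_{\alpha j}|\ge\beta^6$ and $n_{\alpha j}<3m$.
- *The powers $\zeta^{25m}$ are distinct, and none is a positive real number.* Indeed, $\zeta/|\zeta|\ne1$ is a root of unity whose order divides $6n_{\alpha j}$. This order is prime to 5, while $25m$ is a power of 5.

Let $M(y)=y^3-3y-2=(y-2)(y+1)^2$, and apply Proposition 1 to
$$\chi(x)=M(x^g)\,R(x^2)\,\psi(x).$$
Statement (a) follows, since the three factors have roots of different moduli. Moreover, $\chi$ has integer coefficients and $\|\chi\|_1=H^{O(1)}$. Since $\deg R=18(d+m-1)$, we have $\deg\chi=O(N)$.

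*Step 2: the target.* Put $c_i=2(d+i)+1$ for $0\le i\le N$, and $K=2(\deg R+N+2)+1$. Then $c_i<m$ and $K<37m$.

Every polynomial can be written as $v=\sum_{k=0}^{g-1}x^kv_{(k)}(x^g)$. We call $k$ a *track* and $v_{(k)}$ the component of $v$ on it. All exponents on a track have the same parity and the same residue modulo $m$. Define $u^0$ by its components:

| Kind of track | Values of $k$ | $u^0_{(k)}(y)$ |
|---|---|---|
| open | $c_i+m$, for $0\le i\le N$ | $1+y+y^2$ |
| bounded, odd | all odd $k\le K$ | $y^3+3y+2$ |
| bounded, even | $c+m,\ c+3m,\ c+5m$, for odd $c<m$ other than the $c_i$ | $y^3+3y+2$ |
| closed | all others | $0$ |

Let
$$p=u^0(A)b+\rho^gM(\rho^g)\mathbf 1 .$$
By (1), this is a positive integer vector whose entries sum to $\rho^{O(N)}$. This gives the bound on $L$. Also by (1), $u(A)b=p$ holds exactly when
$$u=u^0+M(x^g)\,v,\qquad R(x^2)\psi(x)\mid v,\qquad v(\rho)=\rho^g.\tag{10}$$
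The condition $u\ge0$ splits over the tracks, and on each of them it is described by Lemma 2.

*Step 3: the odd part.* The odd multiples of $R(x^2)$ of degree at most $K$ are exactly the polynomials
$$F_h(x)=-\frac{\Lambda}{\Delta}\,\frac{R(x^2)}{R(0)}\sum_{\iota=0}^{N+2}h_\iota x^{2\iota+1},\qquad h\in\mathbb R^{N+3}.$$
We claim that
$$\mu_{c_i}(F_h)=-(h_i,h_{i+1},h_{i+2})\quad(0\le i\le N),\qquad\mu_c(F_h)=0\quad(c\text{ even}).\tag{11}$$

To see this, expand
$$\frac{R(z)}{R(0)}=\prod_{\alpha,j}\Big(1+\frac{\xi_{\alpha j}}{\Lambda}z^{n_{\alpha j}}+\frac{\xi_{\alpha j}^2}{\Lambda^2}z^{2n_{\alpha j}}\Big).$$
A term of order $s\le18$ in $1/\Lambda$ contributes to $F_h$ exponents congruent to $2\kappa+1$ modulo $m$, where
$$s(d-2)\le\kappa\le sd+N+2 .$$
Since $2\kappa+1<38d\le m$, no even residue occurs.

The residues $c_i$ correspond to $d\le\kappa\le d+N$. This excludes $s=0$ and $s\ge2$, because $d\ge N+5$. The terms with $s=1$ are
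$$-\Delta^{-1}\xi_{\alpha j}h_\iota\,x^{2(d-\alpha+\iota)+1+2jm}.$$
Such a term has residue $c_i$ exactly when $\iota=i+\alpha$. Now (9) gives (11).

*Step 4: every admissible input is long.* Let $u\ge0$ satisfy (10). By Lemma 2, the components of $v$ vanish on closed tracks and are constants in $[-1,1]$ on bounded tracks. On the open track $c_i+m$, the component is a polynomial $w_i=\sum_jw_{ij}y^j\ge0$.

The odd part of $v$ has degree at most $K$. It is divisible by $R(x^2)$, because $R(x^2)$ is even and divides $v$. So it equals some $F_h$. By (8) and (11),
$$\sum_jw_{ij}\,\mathbf a(1+50j)=(h_i,h_{i+1},h_{i+2}),\qquad0\le i\le N.\tag{12}$$

If all $w_i$ vanished, then $v(\rho)\le\sum_{k<g}\rho^k<\rho^g$, contrary to (10). If $w_i\ne0$, then all three entries in (12) are positive, so the neighbouring polynomials $w_{i\pm1}$ are nonzero too. Hence every $w_i$ is nonzero and every $h_i$ is positive.

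Put $t_i=h_{i+1}/h_i$. For $i\le N$, give the value $l=1+50j$ the probability $w_{ij}2^l/h_i$. By (12), the mean of $l$ is $t_i$ and the mean of $(2H)^l$ is $t_it_{i+1}$. Jensen's inequality gives
$$t_it_{i+1}\ge(2H)^{t_i}\ge t_iH^{t_i}.$$
Since $t_0\ge1$, we obtain $t_N\ge H{\uparrow\uparrow}N$. Therefore $\deg u\ge\deg v\ge mt_N>H{\uparrow\uparrow}N$.

*Step 5: the target is reachable.* Let $\mathcal Q$ and $\mathcal M$ be the cones defined in Appendix A. Start from $h_0=1$ and $h_1=2$. By Lemma 3(a), we can choose $h_{i+2}>h_{i+1}$ successively so that each $(h_i,h_{i+1},h_{i+2})$ is interior to $\mathcal M$. The last value $h_{N+2}$ may be taken arbitrarily large while the others stay fixed.

The vectors $\mathbf a(1),\mathbf a(3),\mathbf a(5)$ form a basis, since a nonzero polynomial of degree at most two cannot vanish doubly at $4$ and also at $\beta^2$. So there is a polynomial $G_h$, linear in $h$, such that
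$$\mu_c(F_h+G_h)=0\qquad\text{for all }c\notin\{c_0,\dots,c_N\},$$
and whose components are constant on the even bounded tracks and zero elsewhere.

Apply Lemma 3(b) with $z=x^2$ and $e=25m$. Its hypotheses are the three facts in Step 1. Since $G_h$ and $x^{c_i+m}$ are even and $z$ is invertible modulo $R$, we obtain $w_0,\dots,w_N\in\mathcal Q$ that satisfy (12) and
$$x^{c_0+m}w_0(x^g)\equiv-G_h,\qquad w_i(x^g)\equiv0\quad(i\ge1)\qquad\pmod{R(x^2)}.$$
Put
$$v=F_h+G_h+\sum_ix^{c_i+m}w_i(x^g).$$
It is divisible by $R(x^2)$, and by $\psi$ because of (8), (11) and (12). These two polynomials are coprime, so their product divides $v$.

There is a $C_0\ge1$, independent of $h$, with $\|F_h+G_h\|_1\le C_0h_{N+2}$. By (12), $w_{ij}\le h_i$. Thus all coefficients of $v$ have modulus at most $C_0h_{N+2}$.

On the other hand, $\rho>|\chi(0)|\ge\beta$, so $\rho^m\ge\beta^2$. With $l=1+50j$, the Cauchy–Schwarz inequality gives
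$$h_{N+2}^2=\Big(\sum_jw_{Nj}\beta^l\Big)^2\le h_N\sum_jw_{Nj}\rho^{ml}.$$
Hence
$$v(\rho)\ge h_{N+2}^2/h_N-C_0h_{N+2}\,\rho^g.$$
For large $h_{N+2}$, the polynomial $\rho^gv/v(\rho)$ is therefore a positive multiple of $v$ whose coefficients have modulus at most $1/5$. It satisfies the conditions on $v$ in (10), and by Lemma 2 the corresponding $u$ is nonnegative. ∎

**Corollary 1.** *Consider regular pairs with rational polar angles, together with rational targets. Let $k^*(n,L)$ be the largest finite steering time among those of dimension at most $n$ and length at most $L$. There is a constant $c'>0$ such that, for all large $n$ and all $L\ge n^3$,*
$$\exp_{\lfloor c'n\rfloor}(L)\le k^*(n,L)\le\exp_{2n+2}(L).$$

*Proof.* The upper bound follows from Theorem 2. For the lower bound, apply Theorem 3 with $H=L$ and $N=\lfloor c'n\rfloor+1$, where $c'$ is small. The dimension is at most $n$, the length is $O(L^{2/3}\log L)\le L$, and $L{\uparrow\uparrow}N\ge\exp_{N-1}(L)$. ∎

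**Remark 2.** In Theorems 1 and 3, $A$ has two distinct positive eigenvalues below $\rho$. By [1, Theorem 2], $\mathrm{Conset}_\infty(A,b)$ is then not polyhedral. The examples thus measure the cost of dropping the polyhedrality assumption of [1]. They concern exact steering only: both targets can be approximated at a geometric rate, since $\rho^{-k}A^kb\to\mathbf 1$.

## 5. Characterizations of Controllability

Theorem 2 supplies the missing horizon for the linear programming test of [1].

**Proposition 3.** *Let $A$ and $B$ be rational, and let $A$ have rational polar angles. Let $C_{\rm obj}$ be the convex or conic hull of rational vectors $p_1,\dots,p_r$. Let $L$ be the length of all these data, and let $k\ge\exp_{2n+1}(L^c)$ be an integer. Then $C_{\rm obj}\subseteq\mathrm{Conset}_{\rm f}(A,B)$ if and only if each system*
$$\mathrm{conmat}_k(A,B)\,z=p_i,\qquad z\ge0,$$
*has a solution. In particular, the inclusion is decidable.*

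*Proof.* Since $\mathrm{Conset}_{\rm f}(A,B)$ is a convex cone, the inclusion holds exactly when it contains every $p_i$. Now apply Theorem 2. ∎

By Corollary 1, no horizon given by a tower of height $o(n)$ over $L$ makes this test correct, even for regular pairs.

We finally consider arbitrary polar angles. The *Positivity Problem* asks whether all terms of a given integer linear recurrence sequence are nonnegative. It is decidable up to order five [10], and two recent preprints announce its decidability for recurrences with simple roots [11, 12]. To our knowledge the general case is open.

**Theorem 4.** *From an integer linear recurrence sequence $w$, one can construct in polynomial time a regular pair $(A,b)$ and a rational target $p\in\mathrm{Conset}_\infty(A,b)$ such that:*

*(a) If $w$ has a negative term, then $p$ is in the interior of $\mathrm{Conset}_{\rm f}(A,b)$.*

*(b) Otherwise, $p\notin\mathrm{Conset}_{\rm f}(A,b)$.*

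*Hence a computable bound on the finite steering times of all regular pairs would decide the Positivity Problem.*

*Proof.* Apply Proposition 2 with $r=1$ and $\sigma(k)=2w(k)+1$, taking a denominator $\Psi$ that contains the factor $1-t$. Then $\tilde\sigma(k)<0$ if $w(k)<0$, and $\tilde\sigma(k)>0$ if $w(k)\ge0$. Statements (a) and (b) follow from the two parts of that proposition. Given a computable bound, a single linear program would distinguish the two cases. ∎

## 6. Conclusion

Without polyhedrality, a single-input positive system may need a non-elementary number of steps to reach an interior point of its controllable subset. For rational data and rational polar angles, the finite-horizon test of [1] remains valid, and the horizon it requires in the worst case is a tower of height $\Theta(n)$. Within that class, diagonalizable matrices need at most one exponential, while double eigenvalues already produce towers of linear height.

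We have not optimized the constant in the height. Our lower bounds concern the length of the input sequence, and they leave open whether controllability can be decided in elementary time by a method that does not construct that sequence.

## Appendix A. Auxiliary Results

By *height* we mean the absolute logarithmic Weil height $\mathrm{ht}$ of an algebraic number [13, Ch. 3]. It is invariant under conjugation and satisfies
$$\mathrm{ht}(xy)\le\mathrm{ht}(x)+\mathrm{ht}(y),\qquad\mathrm{ht}(x+y)\le\mathrm{ht}(x)+\mathrm{ht}(y)+\log2,\qquad\mathrm{ht}(x^j)=|j|\,\mathrm{ht}(x).$$
Liouville's inequality states that $\big|\log|x|\big|\le D\,\mathrm{ht}(x)$ for every nonzero $x$ of degree at most $D$. We also use the following classical result.

**Theorem 5** (Pringsheim; [14, Theorem IV.6]). *A power series with nonnegative coefficients and radius of convergence $\varrho\in(0,\infty)$ has a singularity at the point $\varrho$.*

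**Lemma 1.** *Let $S,S'\subset\mathbb R^n$ be finite sets whose entries lie in a number field of degree $D$ and have height at most $\eta$, where $\eta\ge1$. Put*
$$W=\mathrm{span}\,S',\qquad\Omega=\exp(4Dn\cdot n!\,\eta),\qquad\delta=1/(2n^3\Omega^2).$$

*(a) If $\mathrm{conv}\,S$ has a point within $\delta$ of $W$, then it meets $W$.*

*(b) Suppose that $V=\mathrm{cone}\,S+W$ is a subspace. If $\tilde S\subset V$ is obtained by moving each vector of $S$ by at most $\delta$, then $\mathrm{cone}\,\tilde S+W=V$.*

*Proof.* A determinant of order at most $n$ with such entries has height at most $2n\cdot n!\,\eta$. So a quotient of two of them has modulus at most $\Omega$.

(a) If the two sets are disjoint, the system
$$y^{\rm T}s\ge1\quad(s\in S),\qquad y^{\rm T}s'=0\quad(s'\in S')$$
is feasible. Cramer's rule, applied to the equations of a minimal face, gives a solution with $\|y\|\le n\Omega$. The distance between the sets is then at least $1/(n\Omega)>\delta$.

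(b) Otherwise some unit vector $y\in V$ is orthogonal to $W$ and nonnegative on $\tilde S$. Then $y^{\rm T}s\ge-\delta$ for all $s\in S$.

Choose a basis $(f_i)$ of $V$ from $S\cup S'$. Each of $\pm f_i$ is a nonnegative combination of linearly independent vectors of $S\cup S'\cup(-S')$, with coefficients at most $\Omega$. Hence $|y^{\rm T}f_i|\le n\Omega\delta$.

By Cramer's rule, $y=\sum c_if_i$ with $|c_i|\le n\Omega$. Thus $1=y^{\rm T}y\le n^3\Omega^2\delta=\frac12$, a contradiction. ∎

Recall that $M(y)=y^3-3y-2$. Let $q_j$ be the quotient in the division of $y^{j+3}$ by $M$. Explicitly,
$$q_j(y)=\sum_{i=0}^j\pi_iy^{j-i},\qquad\sum_i\pi_it^i=\frac1{1-3t^2-2t^3}.$$
We have $\pi_0=1$, and $0\le\pi_i\le2^i$ by induction. Let $\mathcal Q$ be the cone of finite nonnegative combinations of the $q_j$. Its elements have nonnegative coefficients.

**Lemma 2.** *Let $w\in\mathbb R[y]$.*

*(a) $Mw\ge0$ if and only if $w=0$.*

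*(b) $y^3+3y+2+Mw\ge0$ if and only if $w$ is a constant in $[-1,1]$.*

*(c) If $1+y+y^2+Mw\ge0$, then $w\in\mathcal Q$. The converse holds if all coefficients of $w$ are at most $1/5$.*

*Proof.* (a) Evaluate at $y=2$.

(b) The coefficients of $y^2$ in the remainders of $1,y,y^2,\dots$ modulo $M$ are
$$0,\ 0,\ 1,\ 0,\ 3,\ 2,\ 9,\dots$$
They obey $s_{j+3}=3s_{j+1}+2s_j$, so they are positive except at $j=0,1,3$. The remainder of the given polynomial has no term in $y^2$. If that polynomial is nonnegative, its degree is therefore at most 3, and $w$ is constant. It then equals $(1+w)y^3+(1-w)(3y+2)$.

(c) The polynomial $w$ is the quotient of $1+y+y^2+Mw$ by $M$, and taking quotients is linear. This proves the first assertion. Conversely, if $w\in\mathcal Q$, then $Mw$ has nonnegative coefficients in degrees 3 and higher. Its remaining coefficients are at least $-\frac25-\frac35=-1$. ∎

For $\beta\ge8$ and $\mathbf a(l)=(2^l,l2^l,\beta^l)$, put
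$$\mu(w)=\sum_jw_j\,\mathbf a(1+50j),\qquad\mathcal M=\mu(\mathcal Q).$$
Part (b) of the next lemma is a variant of the classical fact that modes with no nonnegative eigenvalue can be steered freely by nonnegative inputs [15].

**Lemma 3.** *(a) If $0<h<h'$, then $(h,h',h'')$ is interior to $\mathcal M$ for all sufficiently large $h''$.*

*(b) Let $R\in\mathbb R[z]$ have simple roots $\zeta$, and let $e\ge1$. Suppose that the powers $\zeta^e$ are distinct, have modulus greater than $\beta^{50}$, and are not positive real numbers. Then, for every interior point $\mathbf h$ of $\mathcal M$ and every $f\in\mathbb R[z]$, some $w\in\mathcal Q$ satisfies*
$$\mu(w)=\mathbf h,\qquad w(z^e)\equiv f\pmod R .$$

*Proof.* The bounds on $\pi_i$ give, entrywise,
$$\mathbf a(1+50j)\le\mu(q_j)\le2\,\mathbf a(1+50j).\tag{13}$$

(a) By (13), $e_3$ lies in the closure of $\mathcal M$. The ratio of the second entry of $\mu(q_j)$ to the first equals 1 for $j=0$ and tends to infinity. Fix $j$ for which it exceeds $h'/h$.

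For large $h''$, the vector $(h,h',h'')$ has positive coordinates in the basis $\mu(q_0),\mu(q_j),e_3$. So it is interior to the closure of the convex set $\mathcal M$, and hence to $\mathcal M$.

(b) Suppose not. Then $(\mathbf h,f)$ lies outside the convex cone $\{(\mu(w),w(z^e)):w\in\mathcal Q\}$ in $\mathbb R^3\times\mathbb R[z]/(R)$. So some nonzero linear functional is nonnegative on this cone and nonpositive at $(\mathbf h,f)$. Since the roots of $R$ are simple, the functional has the form
$$(\mathbf x,\varphi)\mapsto\ell(\mathbf x)+\sum_\zeta c_\zeta\varphi(\zeta).$$
Its values for $w=q_0,q_1,\dots$ are nonnegative, and they are the Taylor coefficients of
$$\sum_j\ell(\mu(q_j))\,t^j+\frac1{1-3t^2-2t^3}\sum_\zeta\frac{c_\zeta}{1-\zeta^et}.$$

By (13), the first sum is analytic in the disc $|t|<\beta^{-50}$. The polynomial $1-3t^2-2t^3$ has no zero in that disc. If some $c_\zeta\ne0$, the displayed function therefore has a pole in the disc, but no singularity on the positive real axis within it. This contradicts Theorem 5.

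So all $c_\zeta$ vanish, and $\ell\ne0$. Then $\ell$ is nonnegative on $\mathcal M$ and nonpositive at the interior point $\mathbf h$, which is impossible. ∎
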